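# SARD AND ALEXANDROV THEOREMS FOR DECOMPOSABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A function is decomposable at a point, in the sense of Shapiro, if near that point it is a constant plus a sublinear function of a smooth mapping that vanishes there. We study the set of all points at which a given function on $\mathbb R^n$ is decomposable. We assume a $C^4$ inner mapping and Robinson's constraint qualification, but neither nondegeneracy nor definability. We show that the stationary values taken on this set have measure zero if $n\le4$, that the function has a Taylor expansion of order four at almost every point of the set, and that the points where the subdifferential has a given dimension form a $C^4$-rectifiable set. In none of these statements can four be replaced by five, even for functions that are decomposable everywhere with polynomial inner mappings. We apply the results to linear perturbations of real-valued convex functions.

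*Key words.* Decomposable functions, Sard's theorem, Alexandrov's theorem, rectifiability, partial smoothness, sensitivity analysis.

## 1. Introduction.

Shapiro (2003) introduced a class of composite functions that includes max-functions, the largest eigenvalue, and indicator functions of cone reducible sets. We use it in the following form.

DEFINITION 1.1. A function $f\colon\mathbb R^n\to\overline{\mathbb R}$ is *decomposable* at $x$ if $f(x)$ is finite and
$$f(y)=f(x)+g(F(y)) \tag{1.1}$$
for all $y$ in a neighborhood $\mathcal O$ of $x$, where:

- (A1) $F\colon\mathcal O\to\mathbb R^l$ is of class $C^4$.
- (A2) $F(x)=0$.
- (A3) $g$ is proper, lower semicontinuous, and sublinear.
- (A4) $DF(x)\mathbb R^n-\operatorname{dom}g=\mathbb R^l$.

Conditions (A1)–(A3) are Shapiro's, with the order of smoothness fixed. Condition (A4) is Robinson's constraint qualification, which Ouyang and Milzarek (2023) also include in the definition. It is automatic if $g$ is real valued.

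Let $\mathcal D$ be the set of points at which $f$ is decomposable. The data $g$, $F$, and $l$ may depend on the point in an arbitrary way. For $x\in\mathcal D$, let $V(x)$ be the linear space parallel to the affine hull of $\partial f(x)$, and let $U(x):=V(x)^\perp$. Define
$$\Sigma_m:=\{x\in\mathcal D:\dim U(x)=m\},\qquad S_m:=\{x\in\Sigma_m:0\in\partial f(x)\}.$$

Decomposability is normally used at one point at a time, although the standard examples have it everywhere. We ask what it implies about $f$ on the whole of $\mathcal D$. If Shapiro's nondegeneracy condition holds at $x\in\Sigma_m$, then near $x$ the set $\Sigma_m$ is a smooth manifold on which $f$ is smooth, and $f$ is partly smooth in the sense of Lewis (2002). The question is what remains without that condition.

A first answer comes from ignoring (A2) and the homogeneity of $g$. If $g$ is real valued, then $f$ is locally a convex function minus a quadratic one. Three theorems hold for such functions:

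- They have second-order expansions almost everywhere (Alexandrov 1939).
- Their singular sets are $C^2$-rectifiable (Alberti 1994).
- Their stationary values form a null set if $n\le2$ (Pavlica and Zajíček 2006, Azagra et al. 2017).

For that class the number two is optimal. We show that for decomposable functions the right number is four.

(a) The set $f(S_m)$ has zero $(m/4)$-dimensional Hausdorff measure for $1\le m\le4$, whatever the value of $n$ (Theorem 4.1).

(b) Apart from a set of zero $m$-dimensional measure, $\Sigma_m$ is a countable union of subsets of $m$-dimensional $C^4$ manifolds. On each of these subsets $f$ agrees with a $C^4$ function (Theorem 5.1).

(c) At the points of these subsets where $\partial f$ is bounded, $f$ has the expansion of a nondegenerate decomposable function up to an error of order higher than four (Theorem 5.2). In particular, $f$ has a fourth-order Taylor expansion almost everywhere on $\mathcal D$.

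The examples of §2 show that the number four cannot be increased, however smooth the inner mappings are. In §6 we deduce third-order expansions of optimal solutions, for almost every linear perturbation of a real-valued convex function that is minimized in $\mathcal D$.

Nonsmooth Sard theorems in higher dimensions are known under other hypotheses. Bourgain et al. (2015) assume that the derivatives of order $n$ are measures. Azagra et al. (2017), whose pointwise setting is closest to ours, assume a Taylor expansion of order $n-1$ and a subdifferential of order $n$ at the critical points. A decomposable function can lack a second-order expansion even where it is differentiable, as $\max\{x_1^2,x_2^2\}$ does at the origin. Barbet et al. (2016) treat continuous selections from suitably parameterized smooth families, and Bolte et al. (2007) treat definable functions. Definition 1.1 supplies neither structure.

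We use the following notation. By $\partial f$ we mean the set of regular subgradients (Rockafellar and Wets 1998, Definition 8.3). We write $\sigma_C$ for the support function of $C$, $P_V$ for the orthogonal projection onto $V$, $B(x,r)$ for an open ball, and $\mathcal H^s$ for Hausdorff measure. For a $C^{3,1}$ function $q$ on a ball, $[q]$ is the least common bound for $Dq$, $D^2q$, $D^3q$, and the Lipschitz constant of $D^3q$. A *Taylor expansion of order $k$* at $x$ is a polynomial approximation with error $o(\|y-x\|^k)$.

We call $G\subset\mathbb R^m$ *thick* if $\operatorname{dist}(u',G)=o(\|u'-u\|)$ as $u'\to u$, for every $u\in G$. By the Lebesgue density theorem for outer measure, every set is the union of a thick set and a null set. A function $\varphi\colon A\to\mathbb R$ has the *Lusin property of order $k$* if $A\subset\mathbb R^m$ is the union of a null set and countably many sets, on each of which $\varphi$ agrees with a function in $C^k(\mathbb R^m)$. These sets can be taken thick. We need the following case of Liu and Tai (1994, Theorem 1).

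**(L)** *Let $\varphi$ be measurable on a measurable set $A\subset\mathbb R^m$. Suppose that for almost every $u\in A$ there is a polynomial $T_u$ of degree at most $k-1$ with $\varphi(u')-T_u(u')=O(\|u'-u\|^k)$ as $u'\to u$ in $A$. Then $\varphi$ has the Lusin property of order $k$.*

## 2. Examples.

The first example recalls functions to which our results apply. The others show the limits of those results.

EXAMPLE 2.1. The largest eigenvalue of a symmetric matrix with $C^4$ entries is decomposable at every point. No transversality is needed. Finite sums and maxima preserve decomposability with real-valued $g$, and the new inner mapping is obtained by listing the old ones together (Shapiro 2003, Example 2.3 and Remarks 2.1 and 2.3).

A program with $C^4$ data and a $C^4$ cone reducible constraint gives an extended real-valued example. Its objective plus the indicator function of its feasible set is decomposable at each feasible point satisfying Robinson's constraint qualification.

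EXAMPLE 2.2. Say that $f$ is *polynomially decomposable* if at every point it has a representation (1.1) with $g$ real valued and $F$ polynomial of degree at most four. Every $C^4$ function has this property.

Indeed, let $T(h)$ be the cubic Taylor polynomial of $h\mapsto f(x+h)-f(x)$, and put
$$r(h):=\frac{f(x+h)-f(x)-T(h)}{\|h\|^2},\qquad r(0):=0.$$
Then $D^ir(h)=O(\|h\|^{2-i})$ for $i=0,1,2$, so $r$ is $C^{1,1}$ near $0$. For large $c$, the function $r(h)+c\|h\|^2$ is convex and Lipschitz on a ball. It therefore equals $\sigma_C(1,h)$ there, for some compact convex set $C\subset\mathbb R^{n+1}$. Hence
$$f(x+h)=f(x)+\big[T(h)-c\|h\|^4\big]+\sigma_C\big(\|h\|^2,\|h\|^2h\big),$$
which has the required form. By Example 2.1, functions built from $C^4$ functions by finite sums and maxima are also polynomially decomposable.

EXAMPLE 2.3. We use the familiar version, with sums of Cantor sets, of the example of Whitney (1935); see Grinberg (1985). Let $0<\mu<1/16$, and choose $\lambda\in(0,1/2)$ with $\lambda^4>\mu$. Let $\Lambda$ be the set of points $(1-\lambda)\sum_{k\ge1}\epsilon_k\lambda^{k-1}$ with $\epsilon_k\in\{0,1\}$. Let $\kappa$ map such a point to $\sum_{k\ge1}\epsilon_k\mu^k$. Extend $\kappa$ to each gap of $\Lambda$ by a rescaled copy of a fixed smooth step function, and extend it by constants outside $[0,1]$.

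A gap of generation $k$ has length of order $\lambda^k$, and $\kappa$ increases across it by $O(\mu^k)$. Since $\mu<\lambda^4$, we obtain $\kappa\in C^4(\mathbb R)$ with $\kappa'=0$ on $\Lambda$. The function
$$f(u,w):=\sum_{i=1}^m2^{i-1}\kappa(u_i)+\|w\|_1,\qquad (u,w)\in\mathbb R^m\times\mathbb R^{n-m},$$
is polynomially decomposable, and $\Lambda^m\times\{0\}\subset S_m$. Its values on this set are all the numbers $\sum_{k\ge1}c_k\mu^k$ with digits $c_k\in\{0,\dots,2^m-1\}$.

If $m\ge5$ and $\mu=1/32$, these numbers cover $[0,1]$. If $1\le m\le4$, they form a self-similar set of dimension $m\log2/\log(1/\mu)$, which tends to $m/4$ as $\mu\uparrow1/16$. Thus both the range of $m$ and the exponent in (a) are sharp.

EXAMPLE 2.4. Let $\zeta$ be a continuous periodic function with mean zero that is approximately differentiable almost nowhere (Jarník 1934). After scaling $\zeta$, we can find $\varphi\in C^4(\mathbb R)$ with $\varphi^{(4)}=\zeta$ and $1\le\varphi''\le3$.

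If $\varphi$ agreed with a $C^5$ function on a set of positive measure, their fourth derivatives would agree almost everywhere on that set. This contradicts the choice of $\zeta$. By (L), $\varphi$ has a Taylor expansion of order five almost nowhere. The same is then true of the polynomially decomposable function $x\mapsto\varphi(x_1)$.

Next, let $1\le m<n$ and
$$f(u,w):=|w_1-\varphi(u_1)|+\sum_{i\ge2}|w_i|.$$
This function is polynomially decomposable, and $\Sigma_m$ is the graph of $u\mapsto(\varphi(u_1),0,\dots,0)$. Suppose that an $m$-dimensional $C^5$ manifold met this graph in a set of positive $\mathcal H^m$ measure. At a density point of the intersection the tangent spaces would agree, so the manifold would locally be a $C^5$ graph over $u$. By Fubini's theorem, $\varphi$ would agree with a $C^5$ function on a set of positive measure. Hence (b) fails with $C^5$ manifolds.

EXAMPLE 2.5. Let $\kappa\in C^\infty(\mathbb R)$ satisfy $|\kappa''|\le1$, vanish on a Cantor set of positive measure, and have a simple zero in each gap. Then $f(t):=t^2+\max\{0,\kappa(t)\}$ is convex and decomposable everywhere. Each point of the Cantor set belongs to $\Sigma_1$ and is a limit of kinks. Thus exact partial smoothness can fail on a set of positive measure, and the error term in (c) is needed.

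REMARK 2.1. Condition (A4) cannot be omitted, even when $f$ is real valued. For $f\in C^2(\mathbb R^n)$, the function
$$r(h):=\|h\|^{-2}\big[f(x+h)-f(x)-Df(x)h\big]$$
is bounded and continuous on $0<\|h\|\le1$. It is therefore the supremum of its minorants of the form $\alpha+\beta^Th+\gamma\|h\|^2$. If $C$ is the set of their coefficients, then
$$f(x+h)=f(x)+Df(x)h+\sigma_C\big(\|h\|^2,\|h\|^2h,\|h\|^4\big).$$
So (A1)–(A3) hold at every point for every $C^2$ function. This includes Whitney's counterexample to Sard's theorem on $\mathbb R^3$.

## 3. Properties.

We say that a minorant $q$ of $f$ *touches* at $x$ if $q(x)=f(x)$. If $q$ is smooth, this implies $\nabla q(x)\in\partial f(x)$. Our arguments rest on the fact that a decomposable function has smooth minorants touching at two prescribed points, with bounds that persist as the points merge.

LEMMA 3.1. *Let $x\in\mathcal D$. For every sufficiently large $N$ the following holds. For any $y\in B(x,1/N)$ and $b\in\partial f(y)$, there is a $C^4$ minorant $q$ of $f$ on $B(x,1/N)$ that touches at $x$ and $y$ and satisfies*
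$$\nabla q(y)=b,\qquad [q]\le N(1+\|b\|).$$
*If $\partial f(x)$ is bounded, then in addition $f$ is $N$-Lipschitz and has nonempty subdifferentials on $B(x,1/N)$.*

PROOF. Write $g=\sigma_C$ with $C:=\partial g(0)$. The recession cone $C^\infty$ is the polar of $\operatorname{dom}g$. By (A4), it meets the kernel of $DF(x)^*$ only at zero. By compactness of the unit sphere, the same holds for $DF(y)^*$ when $y$ is near $x$. All normal cones to $\operatorname{dom}g$ lie in $C^\infty$. The chain rule (Rockafellar and Wets 1998, Theorem 10.6) therefore gives
$$\partial f(y)=\{DF(y)^*z: z\in C,\ z^TF(y)=g(F(y))\} \tag{3.1}$$
for $y\in\operatorname{dom}f$ near $x$.

There is a constant $c$ such that $\|z\|\le c(1+\|DF(y)^*z\|)$ for all $z\in C$ and all $y$ near $x$. Otherwise a limit of vectors $z/\|z\|$ would be a unit vector of $C^\infty$ in the kernel of $DF(x)^*$. Now choose $z$ corresponding to $b$ in (3.1), and take $q:=f(x)+z^TF$. This function touches at $y$ by (3.1), and at $x$ by (A2).

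If $\partial f(x)=DF(x)^*C$ is bounded, then $DF(x)^*C^\infty=\{0\}$, so $C$ is compact. The last assertion follows. □

Fix $m$ and put $d:=n-m$. For each $x\in\Sigma_m$, choose affinely independent subgradients $a_0(x),\dots,a_d(x)\in\partial f(x)$. Choose an integer $N=N(x)$ for which Lemma 3.1 holds, $\|a_i(x)\|\le N$ for all $i$, and
$$\|w\|\le N\max_{i,k}\,(a_i(x)-a_k(x))^Tw,\qquad w\in V(x). \tag{3.2}$$
To each $N$ we assign a small number $\varepsilon\in(0,1/(8N))$. We shall impose finitely many upper bounds on $\varepsilon$, all depending only on $n$ and $N$.

A set $E\subset\Sigma_m$ is a *piece* if there is $x_0\in\Sigma_m$ such that, for all $x\in E$ and all $i$,
$$N(x)=N(x_0)=N,\qquad \|x-x_0\|<\varepsilon,\qquad \|a_i(x)-a_i(x_0)\|<\varepsilon.$$
By separability, every subset of $\Sigma_m$ is a countable union of pieces. Pieces need not be measurable.

Given a piece, put $\Omega:=B(x_0,1/(2N))$ and $M:=N(1+N)$. Let $\mathcal Q$ be the set of $C^4$ minorants $q$ of $f$ on $\Omega$ with $[q]\le M$. Unless stated otherwise, the constants denoted by $K$ or implicit in $O(\cdot)$ depend only on $n$ and $N$.

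PROPOSITION 3.1. *Let $E$ be a piece and $x,y\in E$.*

(i) *For every $a\in\partial f(x)$ with $\|a\|\le N$, some $q\in\mathcal Q$ touches at $x$ and $y$ and has $\nabla q(x)=a$.*

(ii) $\|P_{V(x)}(y-x)\|\le NM\|y-x\|^2\le\frac12\|y-x\|$.

(iii) *The projection $\pi:=P_{U(x_0)}$ satisfies $\|y-x\|\le2\|\pi(y-x)\|$. Thus $E$ is a Lipschitz graph over $A:=\pi(E)$.*

PROOF. Since $\Omega\subset B(y,1/N)$, part (i) is Lemma 3.1 applied at $y$.

Put $h:=y-x$, and use (i) with $a=a_i(x)$ to obtain $q_i$. The difference $q_i-q_k$ vanishes at $x$ and $y$, so
$$|(a_i(x)-a_k(x))^Th|\le M\|h\|^2.$$
Together with (3.2), this gives (ii) for small $\varepsilon$. Using (3.2) at $x_0$ instead, we get
$$\|P_{V(x_0)}h\|\le N\big(M\|h\|^2+2\varepsilon\|h\|\big)\le\tfrac12\|h\|,$$
which gives (iii). □

In particular, $\Sigma_0$ is countable, and $\Sigma_m$ is Lebesgue null for $m<n$.

We shall twice use the following inequality. If $\xi\in C^4[0,s]$, $\xi(0)=\xi'(0)=0$, and $\xi''(0)\le0$, then
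$$3\xi(s)-s\xi'(s)\le s^4\max|\xi^{(4)}|. \tag{3.3}$$
Indeed, in the Taylor expansion of the left-hand side the cubic terms cancel, and the quadratic term is $\frac12\xi''(0)s^2\le0$.

## 4. Stationary values.

We begin with a standard measure estimate (cf. Norton 1986).

LEMMA 4.1. *Let $A\subset\mathbb R^m$ be bounded, with $m\ge1$. Suppose that $|\varphi(u)-\varphi(u')|\le c\|u-u'\|^\nu$ on $A$, where $\nu>1$. Then $\mathcal H^{m/\nu}(\varphi(A))=0$.*

PROOF. Extending $\varphi$ by continuity, we may assume that $A$ is compact. The hypothesis shows that $\varphi$ maps null sets to $\mathcal H^{m/\nu}$-null sets.

Let $u$ be a density point of $A$, and let $k$ be a positive integer. For small $r$, any point of $A\cap B(u,r)$ can be joined to $u$ by a chain of $k$ steps in $A$, each of length at most $3r/k$. Along this chain $\varphi$ changes by at most $ck(3r/k)^\nu$. Since $k$ is arbitrary,
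$$\operatorname{diam}\varphi(A\cap B(u,r))=o(r^\nu).$$
Given $\eta>0$, Vitali's theorem covers almost all of $A$ by disjoint balls $B(u_i,r_i)$, with $u_i\in A$ and $r_i\le1$, such that
$$[\operatorname{diam}\varphi(A\cap B(u_i,r_i))]^{m/\nu}\le\eta r_i^m.$$
The sum $\sum r_i^m$ is bounded independently of $\eta$, and the assertion follows. □

THEOREM 4.1. *For any $f\colon\mathbb R^n\to\overline{\mathbb R}$, the set $f(S_0)$ is countable, and*
$$\mathcal H^{m/4}(f(S_m))=0,\qquad 1\le m\le4.$$
*In particular, if $n\le4$, the values of $f$ at its stationary points in $\mathcal D$ form an $\mathcal H^{n/4}$-null set, and hence a Lebesgue null set.*

PROOF. Since $\Sigma_0$ is countable, it suffices to treat a piece $E\subset S_m$ with $1\le m\le4$. For $x\in E$, stationarity implies $\partial f(x)\subset V(x)$.

*Step 1: a cubic estimate.* Let $x,y\in E$ and $h:=y-x$. Choose $q\in\mathcal Q$ touching at both points with $\nabla q(y)=0$. Then $a:=\nabla q(x)$ lies in $V(x)$, and $\|a\|\le M\|h\|$. The trapezoidal rule and Proposition 3.1(ii) give
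$$f(y)-f(x)=\tfrac12a^Th+O(\|h\|^3)=O(\|h\|^3). \tag{4.1}$$

*Step 2: points at which a direction is missing.* Identify $U(x_0)$ with $\mathbb R^m$. Let $E'$ consist of the points $x\in E$ for which the contingent cone of $A$ at $\pi x$ is all of $\mathbb R^m$.

The set $\pi(E\setminus E')$ is a countable union of bi-Lipschitz images of subsets of $\mathbb R^{m-1}$ (cf. Saks 1937, Chapter IX). To see this, note that each of its points $u$ satisfies $(u+\Delta)\cap A=\emptyset$ for one of countably many truncated cones
$$\Delta=\{h:0<\|h\|<\eta,\ h^T\theta>(1-\eta)\|h\|\},\qquad\|\theta\|=1.$$
If two points have the same cone and are less than $\eta$ apart, their difference $h$ satisfies $|h^T\theta|\le(1-\eta)\|h\|$. Projection along $\theta$ is therefore bi-Lipschitz on small sets of such points.

For $m=1$, it follows that $E\setminus E'$ is countable. For $m\ge2$, (4.1) and Lemma 4.1 show that $f(E\setminus E')$ is $\mathcal H^{(m-1)/3}$-null. Since $(m-1)/3\le m/4$ for $m\le4$, it remains to consider $E'$.

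*Step 3: a cubic curve through two points.* Let $x\in E'$. The contingent cone of $E$ at $x$ lies in $U(x)$ by Proposition 3.1(ii). By (iii), $\pi$ maps this cone onto $\mathbb R^m$. Hence $\pi$ is one-to-one on $U(x)$, and the cone equals $U(x)$.

Let $y\in E\setminus\{x\}$. By (ii) we can write
$$y=x+\rho\theta+\rho^2\omega,\qquad \theta\in U(x),\quad\|\theta\|=1,\quad\omega\in V(x),\quad\|\omega\|\le4NM,$$
with $0<\rho\le\|y-x\|$. Choose points $y_j=x+\rho_j\theta_j+\rho_j^2\omega_j$ of $E$, written in the same way, with $\rho_j\downarrow0$ and $\theta_j\to\theta$. Passing to a subsequence, we may assume that $\omega_j\to\omega'$.

For $q\in\mathcal Q$ touching at $x$, put
$$\ell(q,z):=\nabla q(x)^Tz+\tfrac12D^2q(x)(\theta,\theta).$$
Since $\nabla q(x)\in V(x)$, we have, uniformly in $q$,
$$q(y)-f(x)=\rho^2\ell(q,\omega)+O(\rho^3),\qquad q(y_j)-f(x)=\rho_j^2\big[\ell(q,\omega')+o(1)\big].$$
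Because $q\le f$, it follows from (4.1) that
$$\ell(q,\omega)\le K\rho,\qquad \ell(q,\omega')\le0. \tag{4.2}$$

Fix $i$. Take $q$ touching at $x$ and $y$ with $\nabla q(x)=a_i(x)$. Then $\ell(q,\omega)\ge-K\rho$ by (4.1), so (4.2) gives
$$a_i(x)^T(\omega-\omega')\ge-K\rho.$$
Next take $q_j$ touching at $x$ and $y_j$, with the same gradient at $x$. Then $\ell(q_j,\omega')\to0$, so (4.2) gives
$$a_i(x)^T(\omega-\omega')\le K\rho.$$
By (3.2), $\|\omega-\omega'\|\le K\rho$. Consequently the curve
$$\gamma(t):=x+t\theta+t^2\omega'+t^3(\omega-\omega')/\rho,\qquad0\le t\le\rho,$$
joins $x$ to $y$ and has derivatives bounded by $K$. For small $\varepsilon$ it lies in $\Omega$.

*Step 4: a quartic estimate.* Take $q$ as in Step 1, and put $\xi(t):=q(\gamma(t))-f(x)$. Then
$$\xi(0)=\xi'(0)=0,\qquad \xi''(0)=2\ell(q,\omega')\le0,\qquad \xi'(\rho)=0.$$
By (3.3), $f(y)-f(x)=\xi(\rho)\le K\rho^4$. If $y$ also belongs to $E'$, we may interchange the two points. Thus
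$$|f(y)-f(x)|\le K\|y-x\|^4,\qquad x,y\in E'.$$
Lemma 4.1, applied on $\pi(E')$, completes the proof. □

## 5. Rectifiability and fourth-order expansions.

We first study functions on subsets of $\mathbb R^m$ that have minorants touching at any two points. We then reduce the general case to this one.

LEMMA 5.1. *Let $G$ be a thick subset of an open ball $B\subset\mathbb R^m$, and let $u\in G$. Let $\chi\in C^k(B)$, $k\in\{1,2,3\}$, and let $T$ be its Taylor polynomial of degree $k$ at $u$. Consider functions $\psi\in C^{3,1}(B)$ with $[\psi]\le L$, $\psi\le\chi$ on $G$, and $\psi(u)=\chi(u)$.*

(i) *Each such $\psi$ has $\nabla\psi(u)=\nabla\chi(u)$. If $k\ge2$, then also $D^2\psi(u)\preceq D^2\chi(u)$.*

(ii) *Let $k\ge2$. Let $u_j=u+s_j\theta_j\in G$, where $s_j\downarrow0$ and the unit vectors $\theta_j$ tend to $\theta$. Let $\psi_j$ be such functions with $\psi_j(u_j)=\chi(u_j)$. Then, whenever $s>0$ and $u+s\theta\in B$,*
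$$\liminf_{j}\psi_j(u+s\theta)\ge T(u+s\theta)-Ls^{k+1}.$$

PROOF. Part (i) follows from Taylor's formula, since $G$ approaches $u$ from every direction.

For (ii), put $\alpha_j:=D^2(\chi-\psi_j)(u)(\theta_j,\theta_j)\ge0$. Equality at $u_j$ gives $\alpha_j\to0$. If $k=3$, also put $\beta_j:=D^3(\psi_j-\chi)(u)(\theta_j,\theta_j,\theta_j)$. Equality at $u_j$ then gives $s_j\beta_j=3\alpha_j+o(s_j)$, so $\liminf\beta_j\ge0$. Replacing $\theta_j$ by $\theta$ changes $\alpha_j$ and $\beta_j$ by $o(1)$. The assertion now follows from Taylor's formula for $\psi_j$. □

PROPOSITION 5.1. *Let $A$ be a set whose closure lies in an open ball $B\subset\mathbb R^m$, and let $\varphi\colon A\to\mathbb R$. Suppose that for all $u,u'\in A$ there is $\psi\in C^{3,1}(B)$ with $[\psi]\le L$ such that $\psi\le\varphi$ on $A$, with equality at $u$ and $u'$. Then $\varphi$ has the Lusin property of order four.*

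PROOF. The function $\varphi$ is Lipschitz. By the Arzelà–Ascoli theorem, the hypothesis passes to its continuous extension to the closure of $A$. So we may assume that $A$ is compact.

By (L), $\varphi$ has the Lusin property of order one. Suppose that it has the property of order $k\in\{1,2,3\}$. Let $G\subset A$ be a measurable thick set on which $\varphi$ agrees with $\chi\in C^k(\mathbb R^m)$. For $u\in G$, let $T_u$ be the Taylor polynomial of $\chi$ of degree $k$ at $u$. For $u'=u+s\theta\in A$, with $s>0$ and $\|\theta\|=1$, put
$$R(u,u'):=\varphi(u')-T_u(u').$$
Let $\psi$ be a minorant with equality at $u$ and $u'$.

If $k=1$, Lemma 5.1(i) applied to $\psi$ gives $|R|\le Ls^2$. If $k=2$, it gives $R\le Ls^3$, while Lemma 5.1(ii) gives $R\ge-Ls^3$. Two applications of (L) therefore yield the Lusin property of order three.

Now let $k=3$ and $u,u'\in G$. Put
$$\beta:=D^3(\psi-\chi)(u)(\theta,\theta,\theta),\qquad \beta':=D^3(\chi-\psi)(u')(\theta,\theta,\theta).$$
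The two parts of Lemma 5.1 give
$$-Ls^4\le R(u,u')\le\tfrac16\beta s^3+\tfrac1{24}Ls^4.$$
Thus $\beta\ge-7Ls$. Interchanging $u$ and $u'$ gives $\beta'\ge-7Ls$. Let $c_\theta:=D^3\chi(\cdot)(\theta,\theta,\theta)$. Since $D^3\psi$ is $L$-Lipschitz,
$$c_\theta(u')-c_\theta(u)\ge\beta+\beta'-Ls\ge\beta-8Ls\ge-15Ls. \tag{5.1}$$
It also follows that
$$|R(u,u')|\le s^3|c_\theta(u')-c_\theta(u)|+3Ls^4. \tag{5.2}$$

By (5.1), on the intersection of $G$ with a line parallel to $\theta$, the function $c_\theta$ is a monotone function minus a linear one. Its difference quotients are therefore bounded near almost every point of that intersection.

It suffices to treat a compact set $G'\subset G$. The pairs $(u,\theta)$, with $u\in G'$, for which
$$R(u,u+s\theta)=O(s^4)\quad\text{as }s\downarrow0,\ u+s\theta\in G',$$
form a Borel set. By (5.2), this relation holds for each $\theta$ and almost every $u$. By Fubini's theorem, for almost every $u$ it holds for almost every $\theta$.

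Let $G_j$ be the set of $u\in G'$ such that, for every $r\le1/j$, the set
$$\{z\in G'\cap B(u,r):|R(u,z)|\le j\|z-u\|^4\}$$
occupies at least the fraction $1-4^{-m}$ of $B(u,r)$. By the preceding paragraph and the density theorem, the sets $G_j$ cover almost all of $G'$.

We finish by comparing polynomials, as in Liu and Tai (1994). Let $u,u'\in G_j$ and $0<r:=\|u-u'\|\le1/(2j)$. Since $B(u,r)\subset B(u',2r)$, the inequality $|T_u-T_{u'}|\le17jr^4$ holds on at least the fraction $1-4^{-m}-2^{-m}\ge1/4$ of $B(u,r)$. A cubic polynomial bounded by one on a quarter of a ball is bounded on the whole ball by a constant $c(m)$. This follows by compactness, because a nonzero polynomial vanishes only on a null set. Evaluating at $u'$, we obtain
$$|R(u,u')|\le17c(m)j\|u-u'\|^4.$$
By continuity, this estimate also holds for nearby points in the closure of $G_j$. Applying (L) on that closure, with $k=4$, completes the proof. □

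For the reduction we use partial minimization in the $V$ variables. This is the construction of the $\mathcal U$-Lagrangian (Lemaréchal et al. 2000), applied to a nondegenerate max-function lying below $f$. A related device for convex functions appears in Zajíček (1979).

THEOREM 5.1. *For any $f\colon\mathbb R^n\to\overline{\mathbb R}$ and $0\le m\le n$, one can write*
$$\Sigma_m=Z_m\cup\bigcup_{j}E_j,\qquad \mathcal H^m(Z_m)=0,$$
*with countably many sets $E_j$ having the following properties. Each $E_j$ lies in an $m$-dimensional $C^4$ manifold $\mathcal M_j$ whose tangent space at each $x\in E_j$ is $U(x)$. On $E_j$, the function $f$ agrees with some $f_j\in C^4(\mathbb R^n)$.*

PROOF. For $m=0$ take singletons. Let $m\ge1$, and let $E$ be a piece. Place the origin at $x_0$, and use coordinates $(u,w)\in U(x_0)\times V(x_0)$. Then $E=\{(u,w(u)):u\in A\}$.

Put $p_i:=P_{V(x_0)}a_i(x_0)$, and let $\bar p$ be the barycenter of these points. Let $p$ be one of the $d+1$ affinely independent points $(p_i+\bar p)/2$. Its barycentric coordinates are at least $1/(2d+2)$, so (3.2) implies
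$$\max_i\,(p_i-p)^Te\ge\frac{\|e\|}{(2d+2)N},\qquad e\in V(x_0). \tag{5.3}$$
We claim that
$$\varphi_p(u):=f(u,w(u))-p^Tw(u)$$
satisfies the hypothesis of Proposition 5.1. For $d=0$ this is Proposition 3.1(i), so let $d\ge1$.

Given $x,y\in E$, choose $q_0,\dots,q_d\in\mathcal Q$ touching at both points, with $\nabla q_i(x)=a_i(x)$. On the box $\|u\|\le2\varepsilon$, $\|w\|\le2\varepsilon$, we have $\nabla q_i=a_i(x_0)+O(\varepsilon)$. The mapping $H:=(q_i-q_0)_{i=1}^d$ vanishes at $x$ and $y$. On the box it satisfies
$$DH=[\,0\ \ J\,]+O(\varepsilon),\qquad Jw:=\big((p_i-p_0)^Tw\big)_{i=1}^d,$$
and $\|J^{-1}\|\le2N$ by (3.2).

For small $\varepsilon$, the mapping $w\mapsto w-J^{-1}H(u,w)$ is a contraction of the ball $\|w\|\le2\varepsilon$ into its interior. Indeed, its values lie within $O(\varepsilon^2)$ of the $w$-coordinate of $x$. Hence $H(u,w)=0$ has a unique solution $\hat w(u)$ in that ball. The graph of $\hat w$ contains $x$ and $y$. By the implicit function theorem, $\hat w$ is $C^4$ on $\|u\|<2\varepsilon$, with derivatives bounded by $K$. Define
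$$\psi(u):=q_0(u,\hat w(u))-p^T\hat w(u).$$
Then $[\psi]\le K$, and $\psi=\varphi_p$ at $\pi x$ and $\pi y$. For $u\in A$, put $e:=w(u)-\hat w(u)$. Since $f\ge\max_iq_i$, (5.3) gives
$$\varphi_p(u)-\psi(u)\ge\max_i\,(p_i-p)^Te-K\varepsilon\|e\|\ge0$$
for small $\varepsilon$. This proves the claim.

The function $f(u,w(u))$ and the components of $w(u)$ are linear combinations of the $d+1$ functions $\varphi_p$. Thus they all have the Lusin property of order four. Apart from a null set, $A$ is therefore a countable union of thick sets $G$ on which
$$(u,w(u))=\Gamma(u),\qquad f(\Gamma(u))=\chi(u), \tag{5.4}$$
where $\chi\in C^4(\mathbb R^m)$ and $\Gamma$ parameterizes a $C^4$ graph over $\mathbb R^m$.

Take $E_j:=\Gamma(G)$, $\mathcal M_j:=\Gamma(\mathbb R^m)$, and $f_j(u,w):=\chi(u)$. The omitted part of $E$ is $\mathcal H^m$-null by Proposition 3.1(iii). Because $G$ is thick, the tangent space to $\mathcal M_j$ at $x\in E_j$ is the contingent cone of $E_j$ at $x$. It lies in $U(x)$ by Proposition 3.1(ii), and the dimensions agree. □

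Theorem 5.1 describes $f$ only on the sets $E_j$. The next result describes it in a full neighborhood.

THEOREM 5.2. *Let $E_j$, $\mathcal M_j$, and $f_j$ be as constructed above. Let $x\in E_j$, and suppose that $\partial f(x)$ is bounded.*

(i) *As $y\to x$ in $\mathcal M_j$ and $w\to0$ in $\mathbb R^n$,*
$$f(y+w)=f_j(y)+f'(x,w)+O\big((\|y-x\|+\|w\|)\|w\|\big)+o(\|y-x\|^4). \tag{5.5}$$

(ii) *Let $r\downarrow0$, $y\in\mathcal M_j$, $\|y-x\|\le r$, $\|w\|=o(r^4)$, and $b\in\partial f(y+w)$. Then the projection of $b-\nabla f_j(y)$ onto the tangent space to $\mathcal M_j$ at $y$ is $o(r^3)$.*

PROOF. By Lemma 3.1, $f$ is $N$-Lipschitz on $\Omega$ and has subgradients there. Moreover, $g$ is real valued and $f'(x,\cdot)=\sigma_{\partial f(x)}$. For $m=0$, (i) follows by linearizing $F$, and (ii) is void.

Let $m\ge1$. We use the notation of (5.4) and write $x=\Gamma(\bar u)$. Constants may now also depend on $\Gamma$ and $\chi$. For $q\in\mathcal Q$, put $\tilde q:=q\circ\Gamma-\chi$ on a fixed small ball around $\bar u$. Then $[\tilde q]\le K$, and $\tilde q\le0$ at the points of $G$. So Lemma 5.1 applies, with the zero function in place of $\chi$, at each $u'\in G$ for which $q$ touches at $\Gamma(u')$.

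Let $y=\Gamma(u)$ with $\|y-x\|\le r$. By thickness, we can choose $\delta=o(r)$ such that every point within $2r$ of $\bar u$ has distance less than $\delta$ from $G$.

*The lower estimate.* Choose $u'\in G$ with $\|u-u'\|<\delta$, and put $x':=\Gamma(u')$. Let $a\in\partial f(x)$. A minorant that touches at $x$ and $x'$, with gradient $a$ at $x$, supplies $a'\in\partial f(x')$ with $\|a'-a\|\le Kr$.

If $u\ne u'$, let $u_k\in G$ approach $u'$ from the direction $u-u'$. Choose $q_k\in\mathcal Q$ touching at $x'$ and $\Gamma(u_k)$, with $\nabla q_k(x')=a'$. Lemma 5.1(ii) gives $\liminf\tilde q_k(u)\ge-K\delta^4$. If $u=u'$, any minorant touching at $x'$ with gradient $a'$ has $\tilde q(u)=0$. In both cases, expanding the minorants at $y$ gives
$$f(y+w)\ge\chi(u)+a^Tw-K(r+\|w\|)\|w\|-K\delta^4. \tag{5.6}$$
In particular, $f(y)-\chi(u)\ge-K\delta^4$.

*The upper estimate.* Let $b\in\partial f(y+w)$, and put $e:=D\Gamma(u)^*b-\nabla\chi(u)$. Choose a new point $u'\in G$ within $\delta$ of $u+2\delta e/\|e\|$, or within $\delta$ of $u$ if $e=0$. Then
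$$\|u-u'\|\le3\delta,\qquad e^T(u-u')\le-\delta\|e\|.$$
Lemma 3.1, applied at $\Gamma(u')$, gives $q\in\mathcal Q$ that touches at $\Gamma(u')$ and $y+w$ and has $\nabla q(y+w)=b$. Hence
$$\tilde q(u)=f(y)-\chi(u)+O(\|w\|),\qquad\nabla\tilde q(u)=e+O(\|w\|).$$
By Lemma 5.1(i), inequality (3.3) applies to $\tilde q$ on the segment from $u'$ to $u$. It yields
$$3\big(f(y)-\chi(u)\big)+\delta\|e\|\le K(\delta^4+\|w\|). \tag{5.7}$$
Taking $w=0$ and using (5.6), we get $|f(y)-\chi(u)|\le K\delta^4$. Finally, a minorant touching at $x$ and $y+w$ shows that
$$f(y+w)\le f(y)+f'(x,w)+K(r+\|w\|)\|w\|.$$
Together with (5.6), maximized over $a$, this proves (i) upon letting $r\downarrow\|y-x\|$.

For (ii), replace $\delta$ by $\max\{\delta,\|w\|^{1/4}\}$, which is still $o(r)$. Then (5.6) and (5.7) give $\|e\|\le K\delta^3=o(r^3)$. Since $e=D\Gamma(u)^*(b-\nabla f_j(y))$, the assertion follows. □

Almost every point of $\mathcal D$ lies in $\Sigma_n$, where $\partial f(x)$ is a singleton. The case $m=n$ therefore gives a fourth-order version of Alexandrov's theorem.

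COROLLARY 5.1. *For any $f\colon\mathbb R^n\to\overline{\mathbb R}$ and almost every $x\in\mathcal D$, there is a polynomial $T$ of degree at most four such that, as $y\to x$,*
$$f(y)=T(y)+o(\|y-x\|^4),\qquad\sup_{b\in\partial f(y)}\|b-\nabla T(y)\|=o(\|y-x\|^3).$$

## 6. Perturbation analysis.

Let $f\colon\mathbb R^n\to\mathbb R$ be convex. Consider the problem
$$\operatorname*{Min}_{x\in\mathbb R^n}\ f(x)-v^Tx, \tag{6.1}$$
with optimal value $\vartheta(v)=-f^*(v)$. Alexandrov's theorem gives, at almost every $v\in\operatorname{dom}f^*$, a second-order expansion of $\vartheta$ and a first-order expansion of the optimal solutions. In semialgebraic convex programming, the solutions generically move smoothly on an active manifold (Bolte et al. 2011). Example 2.5 rules out that conclusion here. It nevertheless holds up to errors of high order.

THEOREM 6.1. *Let $f\colon\mathbb R^n\to\mathbb R$ be convex. For almost every $v$ for which* (6.1) *has an optimal solution in $\mathcal D$, the following holds. There are a $C^4$ manifold $\mathcal M$, with tangent space $U(x)$ at the unique solution $x$, and, near $v$, a $C^3$ mapping $\hat y$ into $\mathcal M$ and a $C^4$ function $\hat\vartheta$. Optimal solutions $x'$ exist for all $v'$ near $v$, and with $t:=\|v'-v\|\to0$ they satisfy*
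$$\vartheta(v')=\hat\vartheta(v')+o(t^4),\qquad x'=\hat y(v')+o(t^3),\qquad\operatorname{dist}(x',\mathcal M)=o(t^4).$$

PROOF. We discard three null sets of vectors $v$.

First, $\partial f(Z_m)$ is null for each $m$. The set $Z_0$ is empty, so let $m\ge1$. Let $E\subset\Sigma_m$ be a piece, $x\in E$, and $r\le1$. By Proposition 3.1(i), the set $\partial f(E\cap B(x,r))$ lies within distance $Mr$ of $\partial f(x)$. The latter set has dimension $n-m$ and is bounded by $N$. Hence $\partial f(E\cap B(x,r))$ has outer measure at most $Kr^m$. Covering $Z_m\cap E$ by balls with $\sum r_i^m$ arbitrarily small proves the claim.

Second, for each triple $(G,\Gamma,\chi)$ in (5.4), the equation $\nabla\chi(u)=D\Gamma(u)^*v$ defines an $n$-dimensional $C^3$ manifold of pairs $(u,v)$. We discard the critical values of its projection onto $v$, which form a null set by the classical Sard theorem. For the remaining $v$, every critical point of $\chi-v^T\Gamma$ has a nonsingular Hessian.

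Third, for a proper convex function and almost every $v$, problem (6.1) has at most one solution $x$, and this solution satisfies $v\in\operatorname{ri}\partial f(x)$ (Drusvyatskiy and Lewis 2011). We discard the exceptions, together with the boundary of $\operatorname{dom}f^*$.

Fix a remaining $v$ whose solution $x$ lies in $\mathcal D$. Then $x\in E_j$ for some $m$ and $j$; put $\mathcal M:=\mathcal M_j$. By optimality and (5.5) with $w=0$, the restriction of $f_j(y)-v^Ty$ to $\mathcal M$ has a critical point at $x$ with positive semidefinite Hessian. This Hessian is nonsingular, hence positive definite.

The implicit function theorem gives a $C^3$ local minimizer $\hat y(v')$ of $f_j(y)-v'^Ty$ on $\mathcal M$. Its value $\hat\vartheta$ is $C^4$, because $\nabla\hat\vartheta=-\hat y$. For some $c>0$, all $v'$ near $v$, and all $y\in\mathcal M$ near $x$,
$$f_j(y)-v'^Ty\ge\hat\vartheta(v')+c\|y-\hat y(v')\|^2.$$
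Since $v\in\operatorname{ri}\partial f(x)$, we may decrease $c$ so that $f'(x,w)-v^Tw\ge2c\|w\|$ for all $w\in V(x)$.

The point $v$ is interior to $\operatorname{dom}f^*$, and $\partial f^*(v)=\{x\}$. So solutions $x'$ exist for $v'$ near $v$, and they tend to $x$. By the inverse function theorem, $x'=y+w$ with $y\in\mathcal M$ tending to $x$ and $w\in V(x)$ tending to zero. Now (5.5) gives
$$\vartheta(v')\ge\hat\vartheta(v')+c\|y-\hat y(v')\|^2+c\|w\|-o(\|y-x\|^4).$$
Evaluating the objective at $\hat y(v')$ gives $\vartheta(v')\le\hat\vartheta(v')+o(t^4)$. Since $\|y-x\|\le\|y-\hat y(v')\|+O(t)$, these two inequalities imply
$$\vartheta(v')=\hat\vartheta(v')+o(t^4),\qquad\|w\|=o(t^4),\qquad\|y-\hat y(v')\|=o(t^2).$$

Finally, apply Theorem 5.2(ii) with $b=v'$ and with $r$ a fixed multiple of $t$. The gradient at $y$ of the restriction of $f_j-v'^T(\cdot)$ to $\mathcal M$ is $o(t^3)$. As the Hessian is nonsingular, $y-\hat y(v')=o(t^3)$, and the proof is complete. □

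The order four of the expansion of $\vartheta$ is sharp. With $\varphi$ as in Example 2.4, the function $f(x):=\sum_i\varphi^*(x_i)$ is convex and $C^4$, and hence polynomially decomposable. Its optimal value function is $\vartheta(v)=-\sum_i\varphi(v_i)$, which has a Taylor expansion of order five almost nowhere.
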